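# Fixed-Budget Differentially Private Best Arm Identification: Problem-Dependent Bounds and the Price of Learning the Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-budget best arm identification (BAI) in $d$-dimensional linear bandits under $\varepsilon$-differential privacy ($\varepsilon$-DP). Chen, Karthik, Chee and Tan (2024) asked whether an efficient private policy can approximately match a problem-dependent lower bound. We answer this question. Let $H$ be the size of the best private design for the instance, and let $\ell=\log(1/\delta)$ for a target error probability $\delta$. We prove a problem-dependent lower bound of order $H\ell$ on the budget. We then construct an efficient $\varepsilon$-DP policy that knows neither $H$ nor $\delta$ and needs, on every instance and up to logarithmic factors, a budget of at most
$$H\,\big(\ell+d^{2/7}\ell^{3/7}+d^{1/3}\big).$$
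Finally, we show that all three terms are necessary, again up to logarithmic factors. The problem-dependent bound can therefore always be matched when $\ell\ge\sqrt d$, and in general it cannot be matched when $\ell$ is polynomially smaller. At constant confidence the unavoidable loss is $d^{1/3}$. No such polynomial loss occurs in non-private linear bandits or in private unstructured bandits.

## 1 Introduction

In best arm identification, a decision maker samples noisy alternatives in order to find the one with the largest mean. When the means are linear in known features, the gaps between the means do not determine the difficulty of the task. A poor arm may be the best instrument for comparing two good ones. The difficulty is instead the value of an experimental design problem, and a good policy must discover the optimal design while it samples.

**Motivation:** In a private experiment, the sequence of pulled arms is part of the protected output. The policy must therefore choose its design privately. The final answer is one of $K$ arms, but the design may encode much more information about the rewards. This paper determines what that costs.

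**Problem Setup:** There are $K$ arms with rewards in $[0,1]$, whose means are linear in known $d$-dimensional features. An $\varepsilon$-DP policy pulls $T$ arms and recommends one. We ask how large $T$ must be, relative to the hardness of the instance, for the error probability to be at most $\delta$.

**Overview of Prior Works:** Without privacy, Soare et al. (2014) identified the design problem that governs linear BAI. Fiez et al. (2019) matched its value up to logarithmic factors at every confidence level, and Katz-Samuels et al. (2020) gave fixed-budget guarantees of the same type. Some loss is inevitable with a fixed budget (Carpentier and Locatelli, 2016; Degenne, 2023; Goldberger, 2026), so we also work up to logarithmic factors.

Chen et al. (2024) introduced the private fixed-budget problem. Their policy, DP-BAI, has a guarantee in terms of the gaps, and their lower bound is minimax. They left open both the problem-dependent question and the use of adaptive optimal designs under privacy.

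Later progress on private BAI concerns unstructured arms. Azize et al. (2023) and Jourdan and Azize (2025) study fixed confidence. The latter match, within a constant as $\delta\to0$, a lower bound based on the divergence of Azize et al. (2025). Chen et al. (2026) obtain an asymptotic fixed-budget exponent for Bernoulli arms, with an upper bound on a conditional error probability. To our knowledge, no private policy was known to compete with the optimal design of a linear instance.

**Our Contributions:** Define
$$\Gamma_d(\ell)=\ell+d^{2/7}\ell^{3/7}+d^{1/3}.$$
We introduce a hardness parameter $H$ and prove a problem-dependent lower bound of order $H\ell$ (Theorem 4.3). Our policy, DP-Cover, has error probability at most $\delta$ once $T\ge\widetilde O(H\Gamma_d(\ell))$ (Theorem 4.2). No private policy improves this uniformly by more than logarithmic factors (Theorem 4.4). The optimal worst-case budget thus has three regimes.

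| Range of $\ell=\log(1/\delta)$ | Budget, up to logarithmic factors |
|---|---|
| $\ell\le d^{1/9}$ | $H\,d^{1/3}$ |
| $d^{1/9}\le\ell\le d^{1/2}$ | $H\,d^{2/7}\ell^{3/7}$ |
| $\ell\ge d^{1/2}$ | $H\,\ell$ |

When privacy is strong, DP-Cover does not release an estimate for each active arm. It privately selects a few promising arms, fits a design to them, and keeps exactly the arms that this design can measure. The converse uses instances in which a cheap design contains the identity of the good arms, but privacy prevents the policy from acting on it.

## 2 Notations and Preliminaries

The arms have distinct features $a_1,\dots,a_K$ that span $\mathbb R^d$, with $d\ge2$. Arm $i$ yields i.i.d. rewards in $[0,1]$ with mean $\mu_i=a_i^\top\theta$, independently of the other arms. An instance $v$ specifies the reward distributions and has a unique best arm $i^*$. We write $\Delta_i=\mu_{i^*}-\mu_i$.

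Throughout, $\varepsilon\in(0,1]$ and $L=\log(3K)$. The symbols $c,C$ denote positive universal constants that may change between occurrences. $\mathrm{Lap}(s)$ is the Laplace distribution with scale $s$. Let $\mathcal B=\mathrm{conv}\{\pm a_i\}$, let $\|\cdot\|_{\mathcal B}$ be the norm with unit ball $\mathcal B$, and put $\rho=\min_{j\ne k}\|a_j-a_k\|_{\mathcal B}\in(0,2]$.

**The Fixed-Budget Regime:** A policy adaptively pulls arms $A_1,\dots,A_T$ and then recommends $\hat I_T$. Its transcript is $Z=(A_1,\dots,A_T,\hat I_T)$, and $N_i=N_i(Z)$ counts the pulls of arm $i$.

**The $\varepsilon$-Differential Privacy Constraint:** We use the definition of Chen et al. (2024). A reward table is an element of $[0,1]^{K\times T}$, and the $k$th pull of arm $i$ reveals entry $(i,k)$. A policy is $\varepsilon$-DP if changing one entry of the table changes the probability of every set of transcripts by a factor of at most $e^\varepsilon$.

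## 3 Our Methodology

**Estimable Sets:** A *design* is a vector $n\in[0,\infty)^K$, and its size is $|n|=\sum_i n_i$. With the convention $0/0=0$, let
$$\mathcal E(n)=\Big\{\sum_i w_ia_i:\ \sum_i \frac{w_i^2}{n_i}\le1,\quad |w_i|\le\varepsilon n_i\ \text{ for all } i\Big\}.$$
If $y\in\mathcal E(n)$, then $n_i$ pulls of each arm $i$ give an unbiased estimate of $y^\top\theta$ with variance at most $1$ and sensitivity at most $\varepsilon$. The set $\mathcal E(n)$ is compact, convex, symmetric and increasing in $n$. It also satisfies
$$s\,\mathcal E(n)\subseteq\mathcal E(s^2n)\quad(s\ge1),\qquad \mathcal E(n)\subseteq\varepsilon|n|\,\mathcal B. \tag{1}$$
Its dual description (Lemma A.1) uses
$$h(x)=\min\{x^2,\varepsilon|x|\},\qquad F_n(u)=\sum_i n_i\,h(a_i^\top u).$$

**Rounding:** For each nonzero design $n$, Lemma A.2 gives a list $\mathrm{Round}(n)$ of $180d$ arms, with repetitions allowed. Every $y\in\mathcal E(n)$ is a combination of the listed features whose coefficient vector has Euclidean norm at most $\sqrt{|n|/d}$. The lemma also gives a fixed list $i_1,\dots,i_{180d}$, called the *spanner* (cf. Hazan and Karnin, 2016). Every $y\in\mathcal B$ equals $\sum_k\alpha_ka_{i_k}$ for some $\alpha$ with $\|\alpha\|_2\le1$.

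### 3.1 The DP-Cover Policy

The policy runs a sequence of *trials*. A trial takes a guess $G\ge d$ for the hardness and an integer $\ell\ge L$. It either returns an arm or abstains.

**Policy-Specific Notations:** Let $c_0$ be a sufficiently large universal constant, and set
$$\Gamma=\lceil\Gamma_d(\ell)\rceil,\qquad m=\big\lceil\sqrt{\Gamma/\ell}\,\big\rceil,\qquad \kappa=5\Gamma^2,\qquad R=\lceil c_0L^{3/2}\Gamma\rceil,$$
$$W=\lceil 8000\,GL\rceil,\qquad r=\varepsilon W/\kappa,\qquad n_0=\lceil RW/d\rceil,\qquad M=\lceil\log_2(8W/\rho)\rceil.$$
For $b\in\{1,m\}$, let
$$\mathcal Z_b(n)=b\,\mathcal E(n)+(r/b)\,\mathcal B.$$
Given scores $(s_j)$, let $\mathrm{Soft}(U,\beta)$ be the distribution on $U$ with probabilities proportional to $e^{\beta s_j}$. This is the exponential mechanism of McSherry and Talwar (2007).

**Initialisation:** A trial starts with the active set $\mathcal A=[K]$ and the centre arm $\iota=1$.

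**Policy Description:** A trial has $M$ phases. Phase $p$ works at accuracy $\gamma=2^{1-p}$ and uses fresh rewards. If the trial has not abstained after $M$ phases, exactly one arm is active (Appendix C), and this arm is returned. The phases take one of two forms.

*Weak privacy*, when $\varepsilon^2G>d\ell^2/\Gamma^2$. Here it suffices to combine the elimination scheme of Fiez et al. (2019) with Laplace noise on a sparse design, as used for regret by Hanna et al. (2022).

1. Find $n$ with $|n|=G$ and $a_j-a_k\in2\gamma\,\mathcal E(n)$ for all $j,k\in\mathcal A$. Abstain if there is none.
2. Pull each entry of $\mathrm{Round}(n)$ exactly $n_0$ times. Add independent $\mathrm{Lap}(1/(\varepsilon n_0))$ noise to each empirical mean, and let $\tilde\theta$ be a least-squares fit to the results.
3. Keep the arms $j\in\mathcal A$ with $\max_{k\in\mathcal A}(a_k-a_j)^\top\tilde\theta\le\gamma/4$.

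*Strong privacy*, when $\varepsilon^2G\le d\ell^2/\Gamma^2$. Write $y_j=(a_j-a_\iota)/\gamma$. Each phase $p\ge2$ inherits a design $n$ with $|n|=3W$ such that $y_j\in\mathcal Z_1(n)\cap\mathcal Z_m(n)$ for all $j\in\mathcal A$. Hence, for $b\in\{1,m\}$, we can write
$$y_j=b\sum_i w^b_{ji}a_i+\frac rb\sum_k\alpha^b_{jk}a_{i_k},$$
where $w_j^b$ obeys the constraints defining $\mathcal E(n)$ and $\|\alpha_j^b\|_2\le1$. For $x\in\mathbb R^K$ and $z\in\mathbb R^{180d}$, define
$$f_j^b(x,z)=b\sum_i\frac{w^b_{ji}}{Rn_i}\,x_i+\frac rb\sum_k\alpha_{jk}^bz_k.$$

**Algorithm 1: One phase under strong privacy.** In phase 1, skip Steps 1–3 and set every $s_j=0$.

1. **Sample.** Pull $3RW$ arms drawn i.i.d. from $n/|n|$, and let $x_i$ be the total reward of arm $i$ in these pulls. Separately, pull each spanner entry $n_0$ times, obtaining the vector $\hat z$ of empirical means.
2. **Release the spanner means, with a check.** Let $D(z)=\max_{j\in\mathcal A}|f_j^1(x,z)-f_j^m(x,\hat z)|$. Propose $z=\hat z+\zeta$, where $\zeta$ has i.i.d. $\mathrm{Lap}(8/(\varepsilon n_0))$ coordinates. Accept with probability $\exp(-4\ell\,(D(z)-\frac12)_+)$. Repeat until a proposal $\tilde z$ is accepted.
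3. **Form hidden scores.** Let the $\xi_i$ be i.i.d., equal to $0$ with probability $1-e^{-L}$ and drawn from $\mathrm{Lap}(8/\varepsilon)$ otherwise. Set $s_j=f_j^1(x+\xi,\tilde z)$.
4. **Choose a centre.** Draw $\iota'\sim\mathrm{Soft}(\mathcal A,2\ell)$, and put $y_j'=2(a_j-a_{\iota'})/\gamma$.
5. **Learn a design.** Set $\lambda_i=W/K$ for all $i$. For $b=1$ and then for $b=m$, repeat the following $b^2\kappa$ times. Let $U=\{j\in\mathcal A:y_j'\notin\mathcal Z_b(\lambda)\}$. If $U\neq\emptyset$:
   - draw $J\sim\mathrm{Soft}(U,L/b)$;
   - find a separating vector $u$ with $u^\top y_J'=b>\max_{y\in\mathcal Z_b(\lambda)}u^\top y$;
   - multiply each $\lambda_i$ by $1+W h(a_i^\top u)/(b^2\kappa)$.
6. **Eliminate.** Put $n'=3W\lambda/|\lambda|$ and $\mathcal A'=\{j\in\mathcal A:y_j'\in\mathcal Z_1(n')\cap\mathcal Z_m(n')\}$.
7. **Test.** Draw from $\mathrm{Soft}((\mathcal A\setminus\mathcal A')\cup\{\iota'\},2\ell)$, with the score of $\iota'$ lowered by $4$. If $\iota'$ is drawn, continue with $(\mathcal A',\iota',n')$. Otherwise abstain.

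A trial makes at most $S(G,\ell)=363MRW$ pulls.

**Algorithm 2: DP-Cover.** For $k=1,2,\dots$, put $G_k=2^{k-1}d$. Let $\ell_k$ be the largest integer $\ell\ge L$ with $S(G_k,\ell)\le T/(k(k+1))$. If there is none, recommend arm 1 and stop. Otherwise run the trial $(G_k,\ell_k)$, and if it returns an arm, recommend that arm and stop. Any unused pulls go to arm 1.

**Remark 1.** The exponents can be read off as follows, ignoring logarithms. Repeating a design $R$ times pays for about $R^2$ private selections. These determine the next design up to a remainder in $r\mathcal B$. Measuring all such remainders costs $dW/R^2$ pulls, which fits in the budget $RW$ when $R^3\ge d$. That measurement succeeds only with constant probability, so Step 2 checks it against a second estimate. The second estimate comes from $(Rm)^2$ coarser selections and costs $m^2\ell W+d\ell W/(mR^2)$ pulls. For the best $m$, this fits when $R\ge\ell$ and $R^7\ge d^2\ell^3$.

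**Remark 2.** Several ingredients are borrowed. The sparse perturbation in Step 3 is due to Zou (2026), who used it to make pure-DP query release at the square-root rate (Fitzsimons, 2026) efficient. We prove the version we need. Step 5 adapts iterative reweighting (Clarkson, 1995) and online covering (Alon et al., 2009). Step 2 is related to Liu and Talwar (2019). Running trials in decreasing order of confidence follows Balagopalan et al. (2026).

## 4 Theoretical Results

We begin with privacy, which is proved in Appendix B.

**Proposition 4.1.** *DP-Cover is $\varepsilon$-DP for every budget $T$.*

### 4.1 The Hardness Parameter

The hardness of an instance $v$ is
$$H=H(v)=\min\Big\{|n|:\ \frac{a_{i^*}-a_j}{\Delta_j}\in\mathcal E(n)\ \text{ for all }j\ne i^*\Big\}.$$
We write $n^*$ for a minimiser. Dropping the constraints $|w_i|\le\varepsilon n_i$ gives the non-private complexity of Soare et al. (2014).

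Order the gaps as $0=\Delta_{(1)}<\Delta_{(2)}\le\cdots$, and let $\tau_i=\Delta_{(i)}^{-2}+(\varepsilon\Delta_{(i)})^{-1}$. Then
$$H\le C\log(2d)\max_{2\le i\le d}\,i\,\tau_i.$$
To see this, give mass $4\tau_2$ to the best arm, $4\tau_i$ to the $i$th best arm for $2\le i\le d$, and $4\tau_d$ to each spanner entry. Thus $H$ is at most $C\log(2d)$ times the hardness of Chen et al. (2024).

It can be arbitrarily smaller. For the features $(1,0),(0,1),(1-s,2s)$ and $\theta=(\frac12,0)$, we have $H=O(1/\varepsilon)$ uniformly in $s\in(0,1)$. Their hardness is at least $s^{-2}$.

### 4.2 Upper Bound on the Error Probability of DP-Cover

**Theorem 4.2.** *Fix an instance $v$ and $\delta\in(0,\frac12]$, and let $\Lambda=\log(6KH/\rho)$. If*
$$T\ \ge\ C\Lambda^7\,H\,\Gamma_d\big(\log(1/\delta)\big),$$
*then, with probability at least $1-\delta$, DP-Cover recommends $i^*$ and uses only $\mathrm{poly}(K,T)$ arithmetic operations, random draws and convex programs of size $\mathrm{poly}(K)$.*

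The proof is in Appendix C. We have not optimised the power of $\Lambda$. In terms of the normalised budget $x=T/(3C\Lambda^7H)$, the theorem gives
$$\mathbb P_v(\hat I_T\ne i^*)\le\exp\Big(-\min\big\{x,\ x^{7/3}d^{-2/3}\big\}\Big)\qquad\text{whenever }x\ge d^{1/3}.$$

### 4.3 Lower Bounds on the Error Probability

The first lower bound holds for every arm set. It also covers policies that may abstain.

**Theorem 4.3 (Problem-Dependent Lower Bound).** *Let $v$ have Bernoulli rewards with means in $[0.45,0.55]$. Suppose that an $\varepsilon$-DP policy satisfies $\mathbb P_v(\hat I_T=i^*)\ge\frac12$, where $i^*=i^*(v)$. Then there is a Bernoulli instance $v'$ on the same arms, in which some arm $j\ne i^*$ beats $i^*$ by at least $\Delta_j(v)/2$, such that*
$$\mathbb P_{v'}(\hat I_T=i^*)\ge\tfrac1{16}\exp\big(-CT/H(v)\big).$$

The proof is in Appendix D. In particular, a policy that is wrong with probability at most $\delta$ on every instance needs $T\ge cH\log(1/(16\delta))$ to answer correctly on $v$ with probability $\frac12$.

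**Remark 3.** A policy tuned to $v$ nearly attains this bound. It draws $\lceil CH\log(K/\delta)\rceil$ arms from $n^*/H$ and estimates every $(\mu_{i^*}-\mu_j)/\Delta_j(v)$ by importance weighting. It adds Laplace noise to the smallest estimate, returns $i^*$ if the result exceeds $\frac12$, and abstains otherwise. The additional terms in Theorem 4.2 therefore come from not knowing the design.

The next result, proved in Appendix E, shows that these terms cannot be removed.

**Theorem 4.4 (Matching Lower Bound).** *Let $d\ge C$, $\varepsilon\le d^{-8/7}$, $\delta\le1/256$ and $G=C\varepsilon^{-2}\log d$. There is a set of at most $d$ arms, in dimension at most $d$ and with $\rho\ge\varepsilon$, with the following property. If an $\varepsilon$-DP policy has error probability at most $\delta$ on every Bernoulli instance with $H\le G$, then*
$$T\ \ge\ \frac{c\,G\,\Gamma_d(\log(1/\delta))}{(\log d)^{3/2}}.$$

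The policy here may know $G$ and $\delta$. For $\varepsilon=d^{-8/7}$ we have $\Lambda=O(\log d)$ on this class, so Theorems 4.2 and 4.4 agree up to a power of $\log d$ for every $\delta\le1/256$.

## 5 Conclusions and Future Work

An efficient private policy matches the problem-dependent bound $H\log(1/\delta)$, up to logarithmic factors, once $\log(1/\delta)\ge\sqrt d$. Below this threshold, learning the design has a polynomial price, and its worst-case order is given by $\Gamma_d$.

Some questions remain. Theorem 4.4 needs small $\varepsilon$, and we have not determined the price jointly in $d$ and $\varepsilon$ for $\varepsilon>d^{-8/7}$. The optimal logarithmic factors are open. It would also be useful to know whether the price disappears when only the recommendation must be private.

# Supplementary Material

## A Useful Facts

Besides the inequalities of Hoeffding and Bernstein, we use two standard bounds. If $\zeta$ has i.i.d. $\mathrm{Lap}(s)$ coordinates and $t\ge1$, then
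$$\mathbb P\big(|\alpha^\top\zeta|>Cst\|\alpha\|_2\big)\le2e^{-t}. \tag{2}$$
If $J\sim\mathrm{Soft}(U,\beta)$ and $|U|\le K$, then
$$\mathbb P\big(s_J\le\max_{j\in U}s_j-t\big)\le Ke^{-\beta t}. \tag{3}$$

**Lemma A.1 (Duality).** *(a) If $u^\top y<1$ for all $y\in\mathcal E(n)$, then $F_n(u)<1$. (b) If $u^\top y=1$ for some $y\in\mathcal E(n)$, then $F_n(u)\ge\frac13$.*

*Proof.* Put $x_i=a_i^\top u$ and $F=F_n(u)$.

(a) Let $\bar x_i$ be $x_i$ clipped to $[-\varepsilon,\varepsilon]$, so that $\bar x_i^2\le\bar x_ix_i=h(x_i)$. If $F\ge1$, the weights $w_i=n_i\bar x_i/F$ are feasible for $\mathcal E(n)$ and give $\sum_iw_ix_i=1$, a contradiction.

(b) Split $1=\sum_iw_ix_i$ according to whether $|x_i|\le\varepsilon$. The Cauchy–Schwarz inequality bounds the first part by $\sqrt F$. The constraints $|w_i|\le\varepsilon n_i$ bound the second by $F$. Hence $\sqrt F+F\ge1$, which forces $F\ge\frac13$. ∎

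**Lemma A.2 (Rounding).** *The lists $\mathrm{Round}(n)$ and the spanner of Section 3 exist and can be computed efficiently.*

*Proof.* Let $\pi$ be a probability vector on the arms, $\eta\le\frac13$ and $k\ge5d/\eta^2$. Allen-Zhu et al. (2017, Theorem 2.1 and Eq. (2.2)) compute in polynomial time a list of $k$ arms, with repetitions, such that
$$\sum_{\text{list}}aa^\top\succeq(1-3\eta)\,k\sum_i\pi_ia_ia_i^\top.$$
Take $\eta=\frac16$, $k=180d$ and $\pi=n/|n|$. For $y\in\mathcal E(n)$ and every $u$,
$$(u^\top y)^2\le\sum_in_i(u^\top a_i)^2\le\frac{|n|}d\sum_{\text{list}}(u^\top a)^2.$$
By duality, $y$ has a representation in the list with squared coefficient norm at most $|n|/d$.

For the spanner, round a probability vector $\pi$ satisfying $(u^\top a_j)^2\le d\sum_i\pi_i(u^\top a_i)^2$ for all $j$ and $u$. Such a $\pi$ exists by the theorem of Kiefer and Wolfowitz (1960). Each $a_j$, and hence each point of $\mathcal B$, then has a representation of norm at most $1$. ∎

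**Lemma A.3.** *$H\ge d-1$.*

*Proof.* Let $Q(u)=\sum_in_i^*(a_i^\top u)^2$. Since $\Delta_j\le1$, every $u\perp a_{i^*}$ satisfies $(a_j^\top u)^2\le Q(u)$ for all $j$. So $Q$ is positive definite on $a_{i^*}^\perp$, and we may choose $Q$-orthonormal vectors $u_1,\dots,u_{d-1}$ there. Then $\sum_k(a_j^\top u_k)^2\le1$ for each $j$. Therefore $d-1=\sum_kQ(u_k)\le|n^*|$. ∎

Finally, the inequalities $\Gamma\ge\ell$, $\Gamma^3\ge d$ and $\Gamma^7\ge d^2\ell^3$ give
$$\frac{m^2\ell}R\le\frac{4\Gamma}R,\qquad \frac{rL}{\varepsilon n_0}\le\frac{dL}{\kappa R}\le\frac{L\Gamma}R,\qquad \frac{r\ell}{m\varepsilon n_0}\le\frac{d\ell^{3/2}}{\Gamma^{5/2}R}\le\frac\Gamma R. \tag{4}$$
Under strong privacy we also have
$$\frac{r^2\ell}{n_0}\le\frac{\varepsilon^2Wd\ell}{\kappa^2R}\le\frac{CLd^2\ell^3}{\Gamma^6R}\le\frac{CL\Gamma}R. \tag{5}$$
All the right-hand sides are at most $C/c_0$.

## B Proof of Proposition 4.1

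**Lemma B.1 (Sparse smoothing; cf. Zou, 2026).** *Let $P:\mathbb R^K\to(0,1]$ be smooth, with $\partial_i^2\log P\ge-\eta^2/L$ for all $i$. Let the $\xi_i$ be i.i.d., equal to $0$ with probability $1-e^{-L}$ and drawn from $\mathrm{Lap}(1/\eta)$ otherwise. Then $x\mapsto\log\mathbb EP(x+\xi)$ is $4\eta$-Lipschitz in each coordinate.*

*Proof.* A bound on a ratio is preserved by averaging. We may therefore condition on the other coordinates of $\xi$ and consider a function $g$ of one variable. Let $Q$ be the convolution of $g$ with the Laplace density, so that $|Q'|\le\eta Q$.

Suppose that $|g'(t)|=z\eta\,g(t)$ with $z\ge4$. By symmetry, assume $g'(t)>0$. For $0\le u\le zL/(2\eta)$,
$$g(t+u)\,e^{-\eta u}\ge g(t)\exp\Big(z\eta u-\frac{\eta^2u^2}{2L}-\eta u\Big)\ge g(t)\,e^{z\eta u/2}.$$
Integrating gives $Q(t)\ge g(t)(e^{z^2L/4}-1)/z$. Since $L\ge1$ and $z\ge4$,
$$e^{-L}Q(t)\ge g(t)\,\frac{e^{z^2/4-1}-1}z\ge z\,g(t).$$
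Hence $|g'|\le4\eta g+\eta e^{-L}Q$ everywhere. The mixture $\bar g=(1-e^{-L})g+e^{-L}Q$ therefore satisfies $|\bar g'|\le4\eta\bar g$. ∎

*Proof of Proposition 4.1.* Consider the record consisting of all pulled arms, the noisy means under weak privacy, the accepted vectors $\tilde z$, and all draws from $\mathrm{Soft}$. It determines the transcript, and its density is a product of one factor per phase. For a fixed record, these factors depend on disjoint sets of table entries. It thus suffices to show that one reward changes the factor of its phase by at most $e^\varepsilon$. Under weak privacy, this is the Laplace mechanism. Under strong privacy there are two contributions.

*Step 2.* The density of $\tilde z$ is proportional to the proposal density times the acceptance probability. Changing one reward changes the log of the former by at most $\varepsilon/8$. For fixed $z$, it changes $D(z)$ by at most $\max\{(m+1)\varepsilon/R,\ r/(mn_0)\}$. By (4), the log acceptance probability also changes by at most $\varepsilon/8$ when $c_0$ is large. After normalisation, the density changes by a factor of at most $e^{\varepsilon/2}$.

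*Steps 3–7.* Fix $\tilde z$ and a possible sequence of draws, and let $P(x)$ be its probability when $\xi=0$. The set from which each draw is made is determined by the earlier draws. Each score is affine in $x$, with coefficients of magnitude at most $\varepsilon/R$. A draw with parameter $\beta$ contributes to $\partial_i^2\log P$ the quantity $-\beta^2$ times the variance of the $i$th coefficient. So, for large $c_0$,
$$\partial_i^2\log P\ge-\frac{\varepsilon^2}{R^2}\Big(8\ell^2+\sum_{b\in\{1,m\}}b^2\kappa\,\frac{L^2}{b^2}\Big)\ge-\frac{(\varepsilon/8)^2}L.$$
One reward changes one coordinate of $x$ by at most $1$. Lemma B.1 with $\eta=\varepsilon/8$ bounds the change in $\mathbb EP(x+\xi)$ by a factor of $e^{\varepsilon/2}$. ∎

## C Proof of Theorem 4.2

The first two lemmas concern one phase under strong privacy, conditionally on everything before it.

**Lemma C.1 (Accurate scores).** *With probability at least $1-Ce^{-\ell}$, Step 2 makes at most $2\ell$ proposals and $|s_j-y_j^\top\theta|\le1$ for all $j\in\mathcal A$.*

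*Proof.* In phase 1, we have $s_j=0$ and $|y_j^\top\theta|\le1$. Now let $p\ge2$.

Since $\mathbb Ex_i=Rn_i\mu_i$, each $f_j^b(x,\hat z)$ has mean $y_j^\top\theta$. The quantity $\sum_iw^b_{ji}x_i/(Rn_i)$ is a sum of $3RW$ i.i.d. terms. Each is bounded by $\varepsilon/R$, and their total variance is at most $1/R$. Apply Bernstein's inequality to this sum and Hoeffding's inequality to the spanner term. As $\ell\ge L$, a union bound shows that with probability at least $1-Ce^{-\ell}$,
$$|f_j^b(x,\hat z)-y_j^\top\theta|\le Cm\sqrt{\ell/R}+Cr\sqrt{\ell/n_0}\le\tfrac18\qquad\text{for all }j,b. \tag{6}$$
The last inequality uses (4) and (5).

Assume (6). A proposal satisfies $D(\hat z+\zeta)\le\frac14+r\max_j|\zeta^\top\alpha_j^1|$. By (2) and (4), with probability at least $\frac12$ the last term is at most $CrL/(\varepsilon n_0)\le\frac14$. Each proposal is therefore accepted with probability at least $\frac12$, and more than $2\ell$ are needed with probability at most $e^{-\ell}$.

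A proposal with $D>\frac34$ is accepted with probability at most $e^{-\ell}$. Hence $\mathbb P(D(\tilde z)>\frac34)\le2e^{-\ell}$. Outside this event, (6) with $b=m$ gives $|f_j^1(x,\tilde z)-y_j^\top\theta|\le\frac78$.

Finally, $\mathbb E\exp(\varepsilon\|\xi\|_1/16)=(1+e^{-L})^K\le e^{1/3}$. So $\|\xi\|_1\le32\ell/\varepsilon$ with probability at least $1-e^{-\ell}$. In that case $\xi$ moves each score by at most $32\ell/R\le\frac18$. ∎

We next record two deterministic properties of Step 5. The separating vector satisfies
$$\max_{y\in\mathcal E(\lambda)}u^\top y+\frac r{b^2}\max_i|a_i^\top u|<1.$$
By Lemma A.1(a) and the bound $h(x)\le\varepsilon|x|$, this yields
$$F_\lambda(u)<1,\qquad Wh(a_i^\top u)/(b^2\kappa)\le1\ \text{ for all } i. \tag{7}$$
Each update thus increases $|\lambda|$ by less than $W/(b^2\kappa)$. Consequently $|\lambda|\le3W$ throughout, and $n'\ge\lambda$.

**Lemma C.2 (Learning the design).** *Suppose that $i^*\in\mathcal A$, and condition on scores with $|s_j-y_j^\top\theta|\le1$ for all $j\in\mathcal A$.*

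*(a) With probability at least $1-e^{-\ell}$, the phase abstains or $i^*\in\mathcal A'$.*

*(b) If $G\ge H$, the phase abstains with probability at most $4e^{-\ell}$.*

*Proof.* (a) We have $s_{i^*}\ge s_{\iota'}-2$. If $i^*\notin\mathcal A'$, the lowered score of $\iota'$ in Step 7 is at least $2$ below the maximum. The claim follows from (3).

(b) By (3), $s_{\iota'}\ge s_{i^*}-1$ except with probability $e^{-\ell}$. Assume this, so that $\Delta_{\iota'}\le3\gamma$. Call $j\in\mathcal A$ *near* if $s_j\ge s_{\iota'}-5$. Fix $b$, and call a draw $J$ in Step 5 *good* if $s_J\ge s_{\iota'}-5-b$.

We first bound the number of good draws. A good draw has $\Delta_J\le(8+b)\gamma$, so $\Delta_J+\Delta_{\iota'}\le12b\gamma$. Since $a_J-a_{\iota'}\in(\Delta_J+\Delta_{\iota'})\,\mathcal E(n^*)$, property (1) gives
$$y_J'/b\in24\,\mathcal E(n^*)\subseteq\mathcal E(576\,n^*).$$
By Lemma A.1(b), the corresponding vector $u$ has $F_{n^*}(u)\ge1/1728$.

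Consider the potential $\Phi=\sum_in_i^*\log(K\lambda_i/W)$. It starts at $0$, never decreases, and never exceeds $HL$. By (7) and the inequality $\log(1+x)\ge x\log2$ on $[0,1]$, each good draw increases it by at least $W/(2500\,b^2\kappa)$. Hence there are at most $2500\,b^2\kappa HL/W\le b^2\kappa/3$ good draws.

On the other hand, whenever $U$ contains a near arm, (3) shows that the next draw is good with conditional probability at least $1-Ke^{-L}=\frac23$. By the Azuma–Hoeffding inequality, the probability that $U$ contains a near arm in all $b^2\kappa$ iterations is at most $e^{-2b^2\kappa/9}\le e^{-\ell}$.

Outside these two events, one for each $b$, every near arm lies in $\mathcal A'$, because $\mathcal Z_b(\lambda)$ only grows. In Step 7, every competitor of $\iota'$ then scores at least $1$ below $s_{\iota'}-4$. By (3), a competitor is drawn with probability at most $e^{-\ell}$. ∎

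**Lemma C.3 (One trial).** *There is a universal constant $C_1$ such that the following hold together with probability at least $1-C_1Me^{-\ell}$. The trial returns $i^*$ or abstains. It does not abstain if $G\ge H$. It makes at most $2\ell$ proposals per phase.*

*Proof. Strong privacy.* After phase $M$, property (1) shows that every active arm satisfies $\|a_j-a_{\iota'}\|_{\mathcal B}\le2^{-M}\cdot4W<\rho$. So only the centre is active. The claim follows from Lemmas C.1 and C.2 and a union bound over the phases.

*Weak privacy.* In phase $M$ we have $2\gamma G<\rho$, so the trial abstains unless only one arm is active. In any phase, the least-squares estimate of $(a_j-a_k)^\top\theta$ uses the minimum-norm coefficients, whose norm is at most $2\gamma\sqrt{G/d}$. By Hoeffding's inequality and (2), with probability at least $1-Ce^{-\ell}$ all these estimates have error at most
$$C\gamma\sqrt{\frac Gd}\Big(\sqrt{\frac\ell{n_0}}+\frac\ell{\varepsilon n_0}\Big)\le C\gamma\Big(\sqrt{\frac\ell R}+\frac{\ell\sqrt{d/G}}{\varepsilon R}\Big)\le C\gamma\Big(\sqrt{\frac\ell R}+\frac\Gamma R\Big)\le\frac\gamma4.$$
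Then $i^*$ survives, and every survivor has gap at most $\gamma/2$. By induction, all active gaps are at most $\gamma$ at the start of each phase. If $G\ge H$, the design $(G/H)n^*$ is therefore always feasible. ∎

*Proof of Theorem 4.2.* Let $k^*$ be the first $k$ with $G_k\ge H$, and let $M^*$ be the number of phases for $G_{k^*}$. Lemma A.3 gives $G_{k^*}\le2H$, so $k^*$ and $M^*$ are at most $C\Lambda$. Put
$$\ell^*=\lceil L+\log(C_1k^*M^*/\delta)\rceil\le C\Lambda\log(1/\delta).$$
Since $L\le\Lambda$ and $\Gamma_d(s\ell)\le s\,\Gamma_d(\ell)$ for $s\ge1$,
$$k^*(k^*+1)\,S(G_{k^*},\ell^*)\le C\Lambda^3L^{5/2}H\,\Gamma_d(\ell^*)\le C\Lambda^7H\,\Gamma_d(\log(1/\delta))\le T.$$
Hence $\ell_k\ge\ell^*$ for all $k\le k^*$. With probability at least $1-\delta$, the conclusion of Lemma C.3 holds for each of the first $k^*$ trials that is run. On this event no trial returns a wrong arm, and trial $k^*$ returns $i^*$ if it is reached. The numbers of phases, proposals and iterations are polynomial in $T$, which gives the computational claim. ∎

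## D Proof of Theorem 4.3

Fix an $\varepsilon$-DP policy. For any $\mu\in[0,1]^K$, linear in the features or not, let $\mathbb P_\mu$ be the law of its transcript under Bernoulli rewards with means $\mu$. The first lemma is a pointwise form of the changes of measure of Karwa and Vadhan (2017) and Chen et al. (2024). The second passes through an intermediate instance, as in Azize et al. (2025).

**Lemma D.1.** *For every transcript $z$,*
$$\mathbb P_\mu(z)\le\mathbb P_{\mu'}(z)\exp\Big(2\varepsilon\sum_iN_i(z)\,|\mu_i-\mu_i'|\Big).$$

*Proof.* The probability of $z$ depends only on the first $N_i(z)$ entries of each row $i$. Give each of these entries its own Bernoulli parameter. As a function of one such parameter $t$, the probability is $(1-t)P_0+tP_1$. Privacy gives $|P_1-P_0|\le(e^\varepsilon-1)\min\{P_0,P_1\}$. So the logarithmic derivative has magnitude at most $e^\varepsilon-1\le2\varepsilon$. Now change the parameters one at a time. ∎

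**Lemma D.2.** *Let $\mu,\mu'\in[0.1,0.9]^K$ and $I\subseteq[K]$. Let $E$ be a set of transcripts with $\mathbb P_\mu(E)\ge\frac14$, on which $\varepsilon\sum_{i\in I}N_i|\mu_i-\mu_i'|\le F_1$. Suppose that $\sum_{i\notin I}\mathbb E_\mu[N_i](\mu_i-\mu_i')^2\le F_2$. Then $\mathbb P_{\mu'}(E)\ge\frac1{16}e^{-2F_1-48F_2}$.*

*Proof.* Let $\mu''$ agree with $\mu$ on $I$ and with $\mu'$ elsewhere. The chain rule and the bound $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$ give $\mathrm{KL}(\mathbb P_\mu\|\mathbb P_{\mu''})\le12F_2$. By data processing, $\frac14\log(1/\mathbb P_{\mu''}(E))\le12F_2+\log2$. Lemma D.1 gives $\mathbb P_{\mu'}(E)\ge e^{-2F_1}\mathbb P_{\mu''}(E)$. ∎

*Proof of Theorem 4.3.* Let $\bar n_i=\mathbb E_v[N_i]$. We claim that there are $u\in\mathbb R^d$ and $j\ne i^*$ with
$$\max_i|a_i^\top u|\le0.35,\qquad(a_j-a_{i^*})^\top u\ge2\Delta_j,\qquad F_{\bar n}(u)\le445\,T/H. \tag{8}$$
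Let $n$ be the design $H\bar n/(10T)$ with an extra mass $H/10$ on arm $i^*$. Since $|4n|<H$, property (1) shows that $(a_j-a_{i^*})/(2\Delta_j)\notin\mathcal E(n)$ for some $j$. Separation and Lemma A.1(a) give $u$ with $(a_j-a_{i^*})^\top u=2\Delta_j$ and $F_n(u)<1$. In particular $F_{\bar n}(u)\le10T/H$, so (8) holds if $\max_i|a_i^\top u|\le0.35$.

Otherwise, shrink $u$ and possibly change its sign, so that $\max_i|a_i^\top u|=a_k^\top u=0.35$ for some $k$. This does not increase $F_n(u)$. There are two cases.

- If $a_{i^*}^\top u\le0.15$, then (8) holds with $j=k$, because $\Delta_k\le0.1$.
- If $a_{i^*}^\top u>0.15$, then $1>(H/10)\,h(0.15)\ge0.00225\,\varepsilon H$, so $\varepsilon\le445/H$. Since $d\ge2$, there is $u'\perp a_{i^*}$ with $\max_i|a_i^\top u'|=a_j^\top u'=0.35$ for some $j$. It satisfies (8), because $F_{\bar n}(u')\le\varepsilon T$.

Given (8), let $\mu'$ be the mean vector for $\theta+u$. Put $F=F_{\bar n}(u)$ and $I=\{i:|a_i^\top u|>\varepsilon\}$. By Markov's inequality, the event
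$$\Big\{\hat I_T=i^*,\ \ \varepsilon\sum_{i\in I}N_i|a_i^\top u|\le4F\Big\}$$
has probability at least $\frac14$ under $v$. Lemma D.2 gives $\mathbb P_{\mu'}(\hat I_T=i^*)\ge\frac1{16}e^{-56F}$. An arbitrarily small perturbation of $u$ makes the best arm of $\mu'$ unique. By continuity, the conclusion survives with a slightly larger constant. ∎

## E Proof of Theorem 4.4

The notation of this section is independent of Section 3.1. Let $q\ge16$ and $p\in(0,1]$. Let $t\in[0,1]^q$ have i.i.d. coordinates, each uniform on $[0,1)$ with probability $p$ and equal to $1$ otherwise. The arms are Bernoulli, with means $\mu(t)$ that are affine in $t$.

Suppose that there are distinct arms $c_1,\dots,c_q$ and disjoint sets of arms $D_1,\dots,D_q$ with two properties:

- the mean of each arm in $D_j$ depends only on $t_j$, with slope of magnitude at most $\beta$;
- the mean of every arm outside $\bigcup_jD_j$ has all its slopes of magnitude at most $\alpha$.

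Define the set of *neglected* indices
$$U=U(Z)=\Big\{j:\ \sum_{i\in D_j}N_i\le16T/q\ \text{ and }\ \hat I_T\ne c_j\Big\}.$$
Always $|U|\ge q-q/16-1\ge7q/8$. The next lemma says that a private policy also neglects most indices with small $t_j$, however small the threshold is.

**Lemma E.1.** *For every $w=2^{-s}$, where $s\ge0$ is an integer,*
$$\frac1q\sum_j\mathbb P(j\in U\mid t_j<w)\ \ge\ \frac78-\frac{C\varepsilon T\beta}q-C\bigg(\varepsilon T\alpha\sqrt{\frac{\log(2K)}{pq}}\bigg)^{1/2}.$$

*Proof.* Let $V_{-1}=[q]$, and let $V_s=\{j:t_j<2^{-s}\}$ for $s\ge0$. Put $k_s=\mathbb E|V_s|$ and $\varphi_s=\mathbb E|U\cap V_s|/k_s$. Thus $k_s=pq2^{-s}$ for $s\ge0$, and $\varphi_{-1}\ge\frac78$. The left side of the lemma is $\varphi_s$.

Fix $s\ge0$, and write $V=V_{s-1}$, $\pi=k_s/k_{s-1}$ and $\omega=2^{1-s}$. Let $\mathcal G$ be the $\sigma$-field generated by $V$ and $(t_j)_{j\notin V}$. Given $\mathcal G$, the coordinates $(t_j)_{j\in V}$ are i.i.d. in $[0,\omega]$, and each $j\in V$ belongs to $V_s$ with probability $\pi$. Let $\bar t=\mathbb E[t\mid\mathcal G]$.

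Let $\mathbb P$ be the joint law of $(t,Z)$. Define a reference law $\mathbb Q$ with the same marginal for $t$, in which each arm outside $\bigcup_jD_j$ has mean $\mu_i(\bar t)$ instead of $\mu_i(t)$.

*The two laws are close.* Apply Lemma D.1, then symmetrisation given $\mathcal G$, then the sub-Gaussian maximal inequality:
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le2\varepsilon T\,\mathbb E\max_{i\notin\bigcup_jD_j}|\mu_i(t)-\mu_i(\bar t)|\le C\varepsilon T\alpha\Big(\log(2K)\,\mathbb E\sum_{j\in V}(t_j-\bar t_j)^2\Big)^{1/2}.$$
The last expectation is at most $pq$ if $s=0$, and equals $k_{s-1}\omega^2/12$ if $s\ge1$. In both cases it is at most $k_s\omega^2$. Hence
$$\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)}{k_s}\le C\,2^{-s/2}\,\varepsilon T\alpha\sqrt{\frac{\log(2K)}{pq}}. \tag{9}$$

*Under $\mathbb Q$, little is learned about neglected indices.* Condition on $\mathcal G$ and $Z=z$, and take $j\in U(z)\cap V$. Under $\mathbb Q$, the coordinate $t_j$ now affects only the arms in $D_j$. By Lemma D.1, the likelihood of $z$ varies with $t_j$ by a factor of at most $e^{g\omega}$, where $g=32\varepsilon T\beta/q$. So, given also all the other coordinates, $j\in V_s$ with probability at least $\pi'=\pi e^{-g\omega}$.

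Let $X=\pi'|U\cap V|-|U\cap V_s|$. Reveal the indices of $U\cap V$ one at a time and use $e^{-\lambda}\le1-\lambda+\lambda^2/2$. This gives
$$\mathbb E_{\mathbb Q}[e^{\lambda X}\mid\mathcal G]\le\exp(\lambda^2\pi|V|/2)\qquad\text{for all }\lambda>0.$$

*Transfer to $\mathbb P$.* Apply the Donsker–Varadhan inequality given $\mathcal G$, and average. We obtain $\lambda\,\mathbb E_{\mathbb P}X\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\lambda^2k_s/2$. Optimising over $\lambda$ and dividing by $k_s$ yields
$$\varphi_s\ge e^{-g\omega}\varphi_{s-1}-\sqrt{2\,\mathrm{KL}(\mathbb P\|\mathbb Q)/k_s}\ \ge\ \varphi_{s-1}-g\,2^{1-s}-\sqrt{2\,\mathrm{KL}(\mathbb P\|\mathbb Q)/k_s}.$$
By (9), both losses decay geometrically in $s$. Summing them proves the lemma. ∎

**Building blocks.** Let $q$ be the largest power of two that is at most $d/10$, and let $(\chi_{ij})$ be a $q\times q$ Hadamard matrix. Let $e_0,e_1,\dots,e_q,f_1,\dots,f_q$ be orthonormal.

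A *probe* for a vector $y$ is the pair of arms $\frac12e_0\pm y$. Mass split evenly between these two arms contributes to $\mathcal E$ everything that the same mass on an arm with feature $y$ would. We use two facts, for the $e_j$ and likewise for the $f_j$.

- **(P1)** Mass $1/(\varepsilon^2q)$ on each of the $q$ probes for $s\sum_j\chi_{ij}e_j$ puts every $(s/\varepsilon)e_j$ in $\mathcal E$. Use the weights $\chi_{ij}/(\varepsilon q)$.
- **(P2)** If $sg\ge\varepsilon/40$, then mass $40/(\varepsilon sg)$ on the probe for $se_j$ puts $e_j/g$ in $\mathcal E$. Use the weight $1/(sg)$.

Each of the two arm sets below consists of $q$ *candidates* and some probes, with $K\le7q\le d$. All feature coordinates lie in $[-1,1]$, and any two features differ by at least $\varepsilon$ in some coordinate. Hence $\rho\ge\varepsilon$.

Since $\varepsilon\le d^{-8/7}$ and $d$ is large, all probe means will lie in $[0.4,0.6]$ and all candidate means in $[0.7,0.8]$. Mass $200/\varepsilon$ on every arm then satisfies the constraints in $H$ that compare the best arm with a probe arm. This costs $O(\varepsilon^{-2})$. To bound $H$, it therefore suffices to compare candidates.

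**The term $d^{1/3}$.** Take $p=q^{-1/3}$. The arms are:

- the candidates $c_j=\frac34e_0+\varepsilon e_j$;
- the probes for $\varepsilon\sum_j\chi_{ij}e_j$, for $i\in[q]$;
- the probes $D_j$ for $pq\varepsilon\,e_j$, for $j\in[q]$.

Let $\theta=e_0-\sum_jt_je_j$. Then $\alpha=\varepsilon$ and $\beta=pq\varepsilon$.

Suppose that $\varepsilon^2T\le c\,q^{1/3}/\sqrt{\log q}$. Let $w$ be a power of $\frac12$ in $(\frac1{40pq},\frac1{20pq}]$. For small $c$, Lemma E.1 gives an index $j$ with $\mathbb P(j\in U\mid t_j<w)\ge\frac34$. By a union bound and Markov's inequality, with probability at least $0.8$,
$$t_k\ge2w\ \text{ for all }k\ne j,\qquad\sum_{k\ne j,\ t_k<1}\frac1{t_k}\le10pq\log(20q). \tag{10}$$
Hence some fixed $t$ with $t_j<w$ satisfies both (10) and $\mathbb P_{\mu(t)}(j\in U)\ge\frac12$. On this instance $c_j$ is the best arm, so the error probability is at least $\frac12$.

It remains to bound $H$. For $k\ne j$, the normalised difference of the candidates is $(e_j-e_k)/g_k$, where $g_k=t_k-t_j\ge t_k/2\ge w$. Use (P1) for $e_k$ when $t_k=1$. Use (P2) with $g=t_k/2$ for the other $e_k$, and with $g=w$ for $e_j$. By (10), the total mass is $O(\varepsilon^{-2}\log q)$. Property (1) then gives $H\le G$.

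Thus error probability at most $\delta$ on all instances with $H\le G$ requires
$$\varepsilon^2T\ge c\,d^{1/3}/\sqrt{\log d}. \tag{11}$$

**The terms $\ell$ and $d^{2/7}\ell^{3/7}$.** Let $\ell=\log(1/\delta)$. Let $m$ be a power of two with $1\le m\le d^{1/7}$, and take $p=1/m$. The arms are:

- the candidates $c_j=\frac34e_0+\varepsilon(e_j+f_j)$;
- the probes for $m\varepsilon\sum_j\chi_{ij}e_j$ and for $\varepsilon\sum_j\chi_{ij}f_j$, for $i\in[q]$;
- the probes $D_j$ for $(q\varepsilon/m)f_j$, for $j\in[q]$.

Again let $\theta=e_0-\sum_jt_je_j$. Now $\alpha=m\varepsilon$ and $\beta=0$. Suppose that
$$m=1\qquad\text{or}\qquad\varepsilon^2T\le c\sqrt{q/(m^3\log q)}. \tag{12}$$
Then some $j$ has $\mathbb P(j\in U\mid t_j<1/m)\ge\frac34$. For $m=1$ this follows from $|U|\ge7q/8$, and otherwise it follows from Lemma E.1. By Markov's inequality, some fixed $t$ satisfies
$$t_j<\frac1m,\qquad\sum_{k\ne j,\ t_k<1}\frac1{t_k+1/m}\le\frac{4q}m\log(1+m),\qquad\mathbb P_{\mu(t)}(j\in U)\ge\frac12. \tag{13}$$

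Consider $\theta'=\theta+(2/m)f_j$. Its best arm is $c_j$. The normalised differences of the candidates are $(e_j-e_k+f_j-f_k)/g_k$, with $g_k\ge t_k+1/m$. By (P1), mass $2\varepsilon^{-2}$ puts every $me_k$ and every $f_k$ in $\mathcal E$. This handles all the $e$-terms, and also $f_k/g_k$ when $t_k=1$.

For the other $f_k$, use (P2) with $g=t_k+1/m$. For $f_j$, use it with $g=1/m$. This is allowed because $m^2\le q$. By (13), the total mass is $O(\varepsilon^{-2}\log d)$. Property (1) shows that $\theta'$ has hardness at most $G$.

Now apply Lemma D.2 with $E=\{j\in U\}$ and $I=D_j$. Passing from $\theta$ to $\theta'$ changes the means in $D_j$ by $2q\varepsilon/m^2$, and all other means by at most $2\varepsilon/m$. We may therefore take $F_1=32\varepsilon^2T/m^2$ and $F_2=4\varepsilon^2T/m^2$. On $E$ the policy does not recommend $c_j$, so
$$\delta\ge\tfrac1{16}\exp\big(-256\,\varepsilon^2T/m^2\big).$$
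Since $\delta\le1/256$, condition (12) implies $\varepsilon^2T\ge m^2\ell/512$.

Taking $m=1$ gives
$$\varepsilon^2T\ge c\,\ell. \tag{14}$$
If $\ell\le\sqrt d$, we may instead take $m$ to be the largest power of two that is at most $(d/\ell^2)^{1/7}$. Whether or not (12) holds, we then have
$$\varepsilon^2T\ge c\min\Big\{m^2\ell,\ \sqrt{\frac d{m^3\log d}}\Big\}\ge\frac{c\,d^{2/7}\ell^{3/7}}{\sqrt{\log d}}. \tag{15}$$

**Conclusion.** Choose the arm set that corresponds to the largest term of $\Gamma_d(\ell)$. The middle term can be the largest only if $\ell\le\sqrt d$. By (11), (14) or (15), we get $\varepsilon^2T\ge c\,\Gamma_d(\ell)/\sqrt{\log d}$. Since $G=C\varepsilon^{-2}\log d$, the theorem follows. ∎
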